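# Sparsity reverses the ranking of locality statistics for time series of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scan statistics built from vertex neighborhoods are a standard tool for detecting change-points in a time series of graphs. Wang, Tang, Park and Priebe compared two of them, $\Psi$ and $\Phi$, in a stochastic block model with fixed edge probabilities, and concluded that $\Psi$ is inadmissible at radius one. This paper asks whether that ranking depends on the density of the network. We derive limiting properties and sharp detection thresholds for all edge probabilities $n^{-1+\epsilon}\le p\le 1-\epsilon$. When the anomaly multiplies the connection rate within one block by a constant, the ranking reverses exactly twice: $\Psi$ is the better statistic from $np^2=2\cos(2\pi/7)$ up to an explicit density of order $(\log n)^{-3}$. At $p=n^{-2/5}$ it detects blocks of $n^{7/10+o(1)}$ vertices, while $\Phi$ needs $n^{4/5+o(1)}$. At every other radius, away from one critical density exponent, $\Phi$ is at least as good as $\Psi$ as $p\to0$.

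**Index Terms.** Anomaly detection, scan statistics, sparse random graphs, time series of graphs.

## I. Introduction

A common way to monitor a dynamic network is to count the edges near each vertex, subtract a baseline taken from the past, and raise an alarm when the largest difference is unusual. There are two natural baselines. The statistic $\Psi$ [2] uses yesterday's edges in yesterday's neighborhood. The statistic $\Phi$ [1], motivated by [3], uses yesterday's edges in today's neighborhood. Wang, Tang, Park and Priebe [1, Corollary 6] concluded that $\Phi$ dominates $\Psi$ at radius one. Their edge probabilities are fixed, so each neighborhood contains a positive fraction of the network. Communication networks are usually much sparser.

Scan methods for dynamic networks have since been compared by simulation [4], [5], and there is a substantial theory for a single graph. Gumbel limits are known for the largest neighborhood edge count [6], the largest number of cliques at a vertex [7], and the largest rooted tree count [8]. These results reduce the statistic to the maximum degree. The powers of the maximum degree and the total edge count are compared in [9], and minimax boundaries for a planted dense subgraph are given in [10], [11]. None of this ranks $\Psi$ and $\Phi$ in a sparse network. Moreover, the reduction to degrees fails for both statistics when $np^2\asymp1$, and for $\Phi$ at all higher densities.

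In this paper, we find the smallest anomalous block that each statistic detects, up to a factor $1+o(1)$, at every polynomial average degree. The ranking in [1] turns out to be reversed throughout $n^{-1/2}\ll p\ll(\log n)^{-3}$, and we locate both crossings exactly. We also find that $\Phi$ becomes polynomially *worse* as $p$ increases from $n^{-1/2}$ to $n^{-2/5}$. The proofs approximate the whole vector of locality statistics by a Gaussian vector, combining the smooth-maximum interpolation of [12] with discrete integration by parts as in [13].

The model is described in §II and the statistics in §III. Power estimates are given in §IV for radius one and in §V for the other radii. §VI discusses the results, and the Appendix contains the proofs.

### A. Notation

Graphs are simple and undirected, with vertex set $[n]$. The set of vertices within distance $k$ of $v$ in $G$ is $N_k[v;G]$. Limits are taken as $n\to\infty$, and
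$$L=\log n,\qquad d=np,\qquad \lambda=np^2 .$$
Thus $d$ is the typical degree and $\lambda$ is the typical number of common neighbors of two vertices.

An event is *overwhelming* if its failure probability decays faster than every power of $n$. We write $X=O^*(x)$ if, for some constant $C$, the event $|X|\le L^Cx$ is overwhelming. Such bounds are uniform in all vertex indices, so they hold for all indices simultaneously.

## II. Change-point detection in a sparse stochastic block model

We use the model of [1, §V]. The vertices are divided into a fixed number $B\ge2$ of blocks $[n_1],\dots,[n_B]$. The graphs $G_t$ are independent and have independent edges.

Under $H_0$, every pair has edge probability $p$, except that pairs inside a "chatty" block $[n_i]$, $1<i<B$, have probability $h_i$. Under $H_A$, the probability inside the last block $K=[n_B]$ rises to $q=p+\delta$ at the time $t$ being tested. We write $m=n_B$. When $m$ varies, $n_1$ absorbs the difference, so the null distribution of the scan statistics does not depend on $m$.

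The parameters may depend on $n$. We assume throughout that, for some fixed $\epsilon\in(0,1)$,
$$n^{-1+\epsilon}\le p\le1-\epsilon,\qquad \epsilon p\le\delta\le1-p,\qquad h_i\le p/\epsilon,\qquad n_2,\dots,n_B\le n^{1-\epsilon}. \tag{1}$$
The anomaly is *proportional* if $\delta=\theta p$ for a fixed $\theta>0$. This is the usual sparse scaling of a block model.

## III. Locality statistics and their thresholds

For $k\ge1$, let $\Psi_{t;k}(v)$ count the edges of $G_t$ inside $N_k[v;G_t]$, and let $\Phi_{t,t';k}(v)$ count the edges of $G_{t'}$ inside the same set. For $k=0$ they are the degrees of $v$ in $G_t$ and in $G_t\cap G_{t'}$, respectively. As in the theory of [1], we use one step of vertex normalization and no temporal normalization:
$$\widetilde\Psi_k(v)=\Psi_{t;k}(v)-\Psi_{t-1;k}(v),\qquad \widetilde\Phi_k(v)=\Phi_{t,t;k}(v)-\Phi_{t,t-1;k}(v),$$
$$S_{1,0,k}(t;J)=\max_v\widetilde J_k(v),\qquad J\in\{\Psi,\Phi\}.$$

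Fix $0<\alpha<\beta<1$. The test based on $J$ rejects when $S_{1,0,k}(t;J)$ exceeds its null $(1-\alpha)$-quantile. Its power is denoted by $\beta_J$. We compare two thresholds.

- The *detection threshold* $m_J$ is the least $m$ for which $\beta_J\ge\beta$.
- The *identification threshold* $\widehat m_J$ is the least $m$ for which, with probability at least $1/2$ under $H_A$, every maximizing vertex lies in $K$.

We say that $\Psi$ *wins* if $\liminf m_\Phi/m_\Psi>1$, and that $\Phi$ *wins* if $\limsup m_\Phi/m_\Psi<1$. We also put
$$z=\log\frac{\log(1-\beta)}{\log(1-\alpha)}>0 .$$

## IV. Power estimates of $S_{1,0,1}(t;\cdot)$

In this section $k=1$, and we drop the subscript $k$.

### A. Limiting properties

The null fluctuations are described by
$$\begin{aligned}
\sigma_\Psi^2&=d(1-p)\,[2(1+\lambda)^2+\lambda], &\rho_\Psi&=0,\\
\sigma_\Phi^2&=d(1-p)(1+\lambda), &\rho_\Phi&=p,
\end{aligned}$$
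and $\bar\sigma_J=\sigma_J\sqrt{1-\rho_J^2}$. The effect of the change is described by
$$\begin{aligned}
s_\Psi&=m\delta(1+\lambda)+\tfrac12m^2\delta(q^2+p\delta),\\
s_\Phi&=m\delta(1-p)+\tfrac12m^2\delta q^2,\qquad\qquad g=\tfrac12m^2\delta p^2 .
\end{aligned}$$
Set $s_J(v)=s_J$ for $v\in K$ and $s_J(v)=g$ otherwise. If $P_{ij}$ denotes the null edge probability, with $P_{ii}=0$, the null means are $\mu_\Psi(v)=0$ and $\mu_\Phi(v)=\sum_iP_{vi}(1-P_{vi})$. Let $Z_0,\dots,Z_n$ be independent standard normal variables.

**Theorem 1.** *Let $J\in\{\Psi,\Phi\}$.*

*(a) Under $H_0$, uniformly in $y\in\mathbb R^n$,*
$$\mathbb P\big(\widetilde J(v)\le y_v\ \ \forall v\big)=\mathbb P\big(\mu_J(v)+\sigma_J\rho_JZ_0+\bar\sigma_JZ_v\le y_v\ \ \forall v\big)+o(1).$$

*(b) The statistics $\widetilde J^{\,0}$ under $H_0$ and $\widetilde J^{A}$ under $H_A$ can be coupled so that*
$$\widetilde J^{A}(v)=\widetilde J^{\,0}(v)+s_J(v)+O^*\big(d^{-1/8}(\sigma_J+s_J(v))\big).$$

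The term in $Z_0$ comes from pairs lying in two neighborhoods at once. For fixed $p$, these pairs give $\widetilde\Phi(u)$ and $\widetilde\Phi(v)$ limiting correlation $p^2$, rather than the $O(1/n)$ stated in [1, Lemma 7]. We do not use that lemma. The term is negligible at both crossings found below.

Let $\mathcal G$ be a standard Gumbel variable independent of $Z_0$, and define
$$Y_J=\sigma_J\rho_JZ_0+\frac{\bar\sigma_J\,\mathcal G}{\sqrt{2L}},\qquad r_J=\frac{s_J-g}{\bar\sigma_J\big(\sqrt{2\log n}-\sqrt{2\log m}\big)} .$$
Define $y_{J,x}$ by $\mathbb P(Y_J>y_{J,x})=x$. Sums such as $Y_J$ are familiar from correlated Gaussian maxima [14], and the denominator of $r_J$ from the maximum test for sparse normal means [15].

**Theorem 2.** *Suppose that $J=\Psi$, or that $J=\Phi$ and $B=2$. Under $H_A$ the following hold.*

1. *If $\liminf r_J>1$, then $\beta_J\to1$, and with probability tending to one every maximizing vertex lies in $K$.*
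2. *If $\limsup r_J<1$, then with probability tending to one no maximizing vertex lies in $K$, and*
$$\beta_J=\mathbb P(Y_J+g>y_{J,\alpha})+o(1). \tag{2}$$
3. *Whenever $r_J$ is bounded, (2) holds with $\ge$ in place of equality.*

A test can therefore succeed in two ways. A vertex of $K$ may overtake all the others, or the new edges may lift every neighborhood count together.

### B. The two reversals

For a proportional anomaly and $p=n^{-a+o(1)}$ with $0\le a<1$, let
$$m_0=\frac{\sqrt2-\sqrt{1+a}}{\theta}\sqrt{\frac{(1-p)nL}{p}},$$
$$m_1=\frac{\sqrt2-\sqrt{\max(1+a,\,2-a)}}{\theta}\sqrt{\frac{(1+\lambda)nL}{p}},\qquad m_2=\sqrt{\frac{2(y_{\Phi,\alpha}-y_{\Phi,\beta})}{\theta p^3}} .$$
When $a<2/5$ we instead set $m_1=\infty$.

**Theorem 3.** *Let $B=2$, $\delta=\theta p$ and $p=n^{-a+o(1)}$. Then*
$$m_\Psi\sim m_0\sqrt{2+\frac{\lambda}{(1+\lambda)^2}},\qquad m_\Phi\sim\min\{m_1,m_2\}.$$
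*In particular, the limits of $\log m_J/\log n$ are as follows.*

| Density exponent | $\Psi$ | $\Phi$ |
|---|---|---|
| $0\le a\le 2/5$ | $(1+a)/2$ | $1/2+3a/4$ |
| $2/5\le a\le 1/2$ | $(1+a)/2$ | $1-a/2$ |
| $1/2\le a<1$ | $(1+a)/2$ | $(1+a)/2$ |

The exponent for $\Phi$ is not monotone. Raising $p$ from $n^{-1/2}$ to $n^{-2/5}$ raises it from $3/4$ to $4/5$. Comparing the constants as well gives our main result.

**Corollary 4.** *Let $B=2$ and $\delta=\theta p$. Fix $\gamma\in(0,1)$ and put*
$$p_-=\sqrt{\frac{2\cos(2\pi/7)}{n}},\qquad p_+=\frac{(1+\sqrt2)^4\,\theta^2z^2}{2(\log n)^3}.$$

1. *If $p\le(1-\gamma)p_-$ or $p\ge(1+\gamma)p_+$, then $\Phi$ wins.*
2. *If $(1+\gamma)p_-\le p\le(1-\gamma)p_+$, then $\Psi$ wins. If also $pL^3\to0$, there are block sizes for which $\beta_\Psi\to1$ and $\beta_\Phi\to\alpha$.*
3. *The identification thresholds are ranked in the same way, with the same $p_-$ and with $p_+$ replaced by $\big(\frac{1+\sqrt2}{2+\theta}\big)^2/\log n$.*

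The lower crossing has a simple explanation. A new neighbor of $v$ brings one edge to $v$ and about $\lambda$ edges to the other neighbors. The statistic $\Psi$ counts all $1+\lambda$ of them. The statistic $\Phi$ cancels the last $\lambda$ on average, because the new neighbor had as many such edges yesterday, but it retains their noise.

Rescale both statistics so that a new neighbor contributes one unit. Their variances become $d[2+\lambda/(1+\lambda)^2]$ and $d(1+\lambda)$. These agree when
$$\lambda^3+\lambda^2-2\lambda-1=0, \tag{3}$$
whose only positive root is $2\cos(2\pi/7)\approx1.247$. This crossing does not depend on $\alpha$, $\beta$ or $\theta$.

### C. Stronger anomalies and chatty blocks

The advantage of $\Psi$ extends well beyond proportional anomalies. On the polynomial scale, it holds when $q^2\ll p$.

**Corollary 5.** *Let $B=2$, $p=n^{-a+o(1)}$ and $q=n^{-b+o(1)}$, where $0\le b\le a<1/2$. Then $m_J=n^{e_J+o(1)}$, with*
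$$e_\Psi=\min\Big\{\frac{1-a}2+b,\ \frac{3-5a}4+\frac{3b}2\Big\},\qquad e_\Phi=\min\Big\{1-\frac{3a}2+b,\ \frac{2-3a}4+\frac{3b}2\Big\}.$$
*Hence $\Psi$ wins by a power of $n$ if $b>a/2$, and $\Phi$ wins by a power of $n$ if $b<a/2$.*

Below $p_-$, a single chatty block can remove the advantage of $\Phi$.

**Proposition 6.** *Let $B=3$, $\delta=\theta p$ and $h_2=(1+\theta')p$ with $\theta'>0$ fixed. Suppose that $p=n^{-a+o(1)}$, $\lambda=O(1)$ and $n_2/m_0\to\infty$. Then $m_\Psi$ is as in Theorem 3, while $m_\Phi/m_\Psi\to\infty$.*

## V. Power estimates of $S_{1,0,k}(t;\cdot)$ for $k\ne1$

Power estimates for $k\ge2$ were left open in [1]. The next theorem provides them and shows that the reversal is particular to radius one.

**Theorem 7.** *Let $B=2$, $\delta=\theta p$ and $p=n^{-a+o(1)}\to0$, and fix $k$.*

1. *If $k=0$, then $m_\Psi\sim\sqrt2\,m_0$ and $m_\Phi\sim m_0$.*
2. *If $k\ge2$ and $a>1-1/k$, then $m_\Psi\sim\sqrt2\,m_0$ and $m_\Phi\sim\min\{m_0,m_3\}$, where*
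$$m_3^2=\frac{\sqrt2\,z\,n^3}{\theta\,d^{\,k+3/2}\sqrt L}.$$
3. *If $k\ge2$ and $a<1-1/k$, then under either hypothesis both scan statistics equal $|E(G_t)|-|E(G_{t-1})|$ with probability tending to one.*

In part 2, the larger radius does not improve $\Psi$ over radius zero. It improves $\Phi$ by a power of $n$ when $d^{\,k+1/2}$ exceeds $n$ by a power of $n$.

## VI. Conclusion & Discussion

The statistic $\Psi$ needs one stored number per vertex, whereas $\Phi$ needs the previous graph. In [1] this saving came at a cost in power. Our results confirm that cost for fixed $p$. Between $p_-$ and $p_+$, however, the cheaper statistic is also the more sensitive one.

We have ranked the two statistics against each other and do not claim that either is optimal. For proportional anomalies with $B=2$ and $pL^3\to0$, neither radius-one statistic improves on $\Phi$ at radius zero. The change in the total edge count already detects blocks with $m\gg n^{1/2}p^{-1/4}$, although it points to no vertex. The results are also asymptotic, and the crossings at moderate $n$ may differ from their limits.

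Three cases remain open:

1. longer normalization windows in sparse graphs;
2. the critical exponent $a=1-1/k$ for $k\ge2$;
3. average degrees $n^{o(1)}$.

## Appendix: Proofs of stated results

Put $\eta=n^{-\epsilon/2}$, so that $n^{-1/2}\le d^{-1/2}\le\eta$. We use two standard inequalities.

- **Bernstein's inequality.** A sum of independent, uniformly bounded variables with total variance at most $x$ differs from its mean by $O^*(1+\sqrt x)$. We apply this repeatedly, often conditionally.
- **Nazarov's inequality** [16]. If $Z$ is a Gaussian vector in $\mathbb R^n$ with unit variances, then for all $y\in\mathbb R^n$ and $x>0$,
$$\mathbb P(Z\le y+x\mathbf 1)-\mathbb P(Z\le y)\le x(\sqrt{2L}+2). \tag{4}$$

For a function $h$ of binary variables $(x_e)$, write $\nabla_eh=h|_{x_e=1}-h|_{x_e=0}$.

**Lemma 8.** *Let $(x_e)$ be at most $n^2$ independent Bernoulli variables with variances $\pi_e$. Let*
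$$F_v=\sum_ec_{ve}(x_e-\mathbb Ex_e),\qquad v\in[n],$$
*where $c_{ve}$ is a function of the variables other than $x_e$, bounded by a fixed power of $n$. Let $\Sigma$ be a correlation matrix. Suppose that*

- *(i) $\nabla_eF_v=O^*(\eta)$;*
- *(ii) $\sum_e\pi_e\,[c_{ve}^2+(\nabla_eF_v)^2]=O^*(1)$;*
- *(iii) $\Gamma_{vu}:=\sum_e\pi_ec_{ve}\nabla_eF_u=\Sigma_{vu}+O^*(\eta)$.*

*Then $\sup_y|\mathbb P(F\le y)-\mathbb P(Z\le y)|\to0$, where $Z\sim\mathcal N(0,\Sigma)$.*

*Proof.* Let $T=\eta^{-1/4}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put
$$f(\xi)=\varphi\Big(\log\sum_ve^{T(\xi_v-y_v)}\Big).$$
Then $f$ lies between the indicators of $\{\xi\le y-(L/T)\mathbf 1\}$ and $\{\xi\le y+\mathbf 1/T\}$. By (4), it suffices to show that $\mathbb Ef(F)-\mathbb Ef(Z)\to0$ uniformly in $y$.

Let $\varpi_v(\xi)$ be the probability weights proportional to $e^{T(\xi_v-y_v)}$. Let $U_{uvw}$ be the product of $\varpi_i$ over the distinct elements $i$ of $\{u,v,w\}$. Differentiation gives
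$$\sum_{u,v}|\partial_{uv}f|=O(T^2),\qquad|\partial_{uvw}f|=O(T^3U_{uvw}),\qquad\sum_{u,v,w}U_{uvw}\le5 .$$
Moving $\xi$ by at most $1/T$ in each coordinate changes $U_{uvw}$ by a factor of at most $e^6$.

Take $Z$ independent of $F$, and set $X_s=\sqrt sF+\sqrt{1-s}\,Z$. Gaussian integration by parts and the identity $\mathbb E[c_{ve}(x_e-\mathbb Ex_e)h]=\pi_e\mathbb E[c_{ve}\nabla_eh]$ give
$$2\frac{\mathrm d}{\mathrm ds}\mathbb Ef(X_s)=\mathbb E\sum_{u,v}\Big[\sum_e\pi_ec_{ve}\nabla_eF_u\int_0^1\partial_{uv}f(X_{s,e,r})\,\mathrm dr-\Sigma_{vu}\,\partial_{uv}f(X_s)\Big].$$
Here $X_{s,e,r}$ runs along the segment from $X_s|_{x_e=0}$ to $X_s|_{x_e=1}$, one of whose endpoints is $X_s$.

On the overwhelming event where (i)–(iii) hold, this segment has sup-norm length at most $\eta L^{O(1)}\le1/T$. Replacing $X_{s,e,r}$ by $X_s$ therefore changes the sum by at most
$$T^3\eta L^{O(1)}\sum_{u,v,w}U_{uvw}(X_s)\sum_e\pi_e|c_{ve}\nabla_eF_u|\le T^3\eta L^{O(1)},$$
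by (ii) and Cauchy–Schwarz. What remains is $\sum_{u,v}(\Gamma_{vu}-\Sigma_{vu})\partial_{uv}f(X_s)$, which has size at most $T^2\eta L^{O(1)}$. Off the overwhelming event, the sum is polynomially bounded. Since $T^3\eta=\eta^{1/4}$, integrating over $s$ completes the proof. ∎

### Proof of Theorem 1(a)

Let $A$ and $A'$ be the adjacency matrices of $G_t$ and $G_{t-1}$. Put $\bar A=A-P$, $\bar A'=A'-P$ and $\pi_{ij}=P_{ij}(1-P_{ij})$. Then
$$\widetilde\Psi(v)=\sum_i(A_{vi}-A'_{vi})+\sum_{i<j}\big(A_{vi}A_{vj}A_{ij}-A'_{vi}A'_{vj}A'_{ij}\big),$$
$$\widetilde\Phi(v)=\sum_iA_{vi}(1-A'_{vi})+\sum_{i<j}A_{vi}A_{vj}(A_{ij}-A'_{ij}).$$
We apply Lemma 8 to $F_v=(\widetilde J(v)-\mu_J(v))/\sigma_J$, with every off-diagonal entry of $\Sigma$ equal to $\rho_J^2$. The required representation follows from the identities
$$A_{vi}A_{vj}A_{ij}-P_{vi}P_{vj}P_{ij}=A_{vi}A_{vj}\bar A_{ij}+\tfrac12P_{ij}\big[(A_{vj}+P_{vj})\bar A_{vi}+(A_{vi}+P_{vi})\bar A_{vj}\big],$$
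$$A_{vi}(1-A'_{vi})-\pi_{vi}=(1-P_{vi})\bar A_{vi}-A_{vi}\bar A'_{vi}.$$
Define
$$b_{vi}=\tfrac12\sum_jP_{ij}(A_{vj}+P_{vj}),\qquad C_{vi}=\sum_jA_{vj}A_{ij},\qquad R_{vi}=\sum_jA_{vj}(A_{ij}-A'_{ij}),$$
and define $b'$ and $C'$ from $A'$ in the same way. Before division by $\sigma_J$, the coefficients and differences are as follows, where $i,j\ne v$.

| Variable | $c$ for $\Psi$ | $\nabla$ for $\Psi$ | $c$ for $\Phi$ | $\nabla$ for $\Phi$ |
|---|---|---|---|---|
| $A_{vi}$ | $1+b_{vi}$ | $1+C_{vi}$ | $1-P_{vi}$ | $1-A'_{vi}+R_{vi}$ |
| $A'_{vi}$ | $-1-b'_{vi}$ | $-1-C'_{vi}$ | $-A_{vi}$ | $-A_{vi}$ |
| $A_{ij}$ | $A_{vi}A_{vj}$ | $A_{vi}A_{vj}$ | $A_{vi}A_{vj}$ | $A_{vi}A_{vj}$ |
| $A'_{ij}$ | $-A'_{vi}A'_{vj}$ | $-A'_{vi}A'_{vj}$ | $-A_{vi}A_{vj}$ | $-A_{vi}A_{vj}$ |

*Conditions (i) and (ii).* Let $\kappa=1+\lambda$ for $\Psi$ and $\kappa=\sqrt{1+\lambda}$ for $\Phi$, so that $\sigma_J^2\asymp d\kappa^2$. Every entry of the table is $O^*(\kappa)$. For $R_{vi}$ this holds because its summands are independent and centered, with total variance $O(\lambda)$. This proves (i). All degrees are $O^*(d)$, so the unnormalized sum in (ii) is $O^*(d\kappa^2+pd^2)=O^*(\sigma_J^2)$.

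*Condition (iii) for $u=v$.* Every degree is $d(1+O^*(\eta))$. A vertex has $O^*(\eta d)$ neighbors in any given set of size $O(n^{1-\epsilon})$. Hence, if deterministic weights $\omega_i=O(p)$ equal $\omega$ for all but $O(n^{1-\epsilon})$ indices, then
$$\sum_i\omega_iA_{ij}=\omega d+O^*(\eta\lambda), \tag{5}$$
and likewise for $A'$. Consequently, up to factors $1+O^*(\eta)$,
$$b_{vi}=\lambda,\qquad\sum_i\pi_{vi}=d(1-p),$$
$$\sum_i\pi_{vi}C_{vi}=\sum_jA_{vj}\sum_i\pi_{vi}A_{ij}=d(1-p)\lambda,\qquad\sum_{i<j}\pi_{ij}A_{vi}A_{vj}=\tfrac12d(1-p)\lambda .$$

For $\Psi$, each of the first two rows therefore contributes $d(1-p)(1+\lambda)^2$ to $\sigma_\Psi^2\Gamma_{vv}$, and each of the last two contributes $d(1-p)\lambda/2$, up to such factors. These sum to $\sigma_\Psi^2$.

For $\Phi$, (5) gives
$$\sum_i\pi_{vi}(1-P_{vi})R_{vi}=\sum_jA_{vj}\sum_i\pi_{vi}(1-P_{vi})(A_{ij}-A'_{ij})=O^*(\eta d\lambda).$$
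The rest of the first two rows contributes $d(1-p)+O^*(\eta d+\lambda)$. The last two rows contribute $d(1-p)\lambda(1+O^*(\eta))$. So $\Gamma_{vv}=1+O^*(\eta)$ for both statistics.

*Condition (iii) for $u\ne v$.* The pair $uv$ contributes $O^*(p\kappa^2)$ to $\sigma_J^2\Gamma_{vu}$. For a pair $ui$ with $i\ne v$, the coefficient at $v$ has size at most $A_{vi}+A'_{vi}$ and the difference at $u$ is $O^*(\kappa)$. These pairs contribute $O^*(pd\kappa)$ in total. The same holds for the pairs $vi$, with the two factors exchanged. After division by $\sigma_J^2$, all these terms are $O^*(1/n+p/\kappa)=O^*(n^{-1/2})$, since $\kappa\ge\sqrt\lambda$.

Any other pair contributes only if it lies in a common neighborhood of $u$ and $v$. For $\Psi$ the total is $O^*(p(1+\lambda)^2)=O^*(\sigma_\Psi^2/n)$.

For $\Phi$, the common neighborhood in $G_t$ has $\lambda+O^*(\sqrt{1+\lambda}+\eta\lambda)$ vertices, of which $O^*(1+\eta\lambda)$ lie in chatty blocks. Each of its pairs contributes $2\pi_{ij}$, for a total of
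$$p(1-p)\lambda^2+O^*\big(p(1+\lambda)^{3/2}+\eta p(1+\lambda)^2\big).$$
Dividing by $\sigma_\Phi^2$ gives $p^2\lambda/(1+\lambda)+O^*(\eta)=p^2+O^*(\eta)$. This proves (iii), and Lemma 8 gives the result. ∎

### Proof of Theorem 1(b)

Use the same $A'$ under both hypotheses. Generate the current graphs from one uniform variable per pair, so that $A=A^0+H$. Here $A^0$ has the null law, and $H$ contains each pair in $K$ independently with probability $\delta$.

Fix $v$ and condition on the uniform variables of the pairs containing $v$. Let $N^0\subseteq N$ be its sets of neighbors in $A^0$ and $A$, and let $W=N\setminus N^0$. Let $\mathcal E$ be the set of pairs contained in $N$ but not in $N^0$. Write $H(N)$ for the number of $H$-edges inside $N$, and use similar notation for the other edge counts. Then
$$\begin{aligned}
\widetilde\Psi^A(v)-\widetilde\Psi^0(v)&=H(N)+|W|+A^0(\mathcal E),\\
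\widetilde\Phi^A(v)-\widetilde\Phi^0(v)&=H(N)+|W|-A'(v,W)+A^0(\mathcal E)-A'(\mathcal E).
\end{aligned} \tag{6}$$
Since $\sigma_J\ge\sqrt{\epsilon d}$, any error $O^*((\sigma_J+s_J(v))^{3/4})$ is acceptable.

Let $p_v=q$ for $v\in K$ and $p_v=p$ otherwise, and put $g_v=\delta(mp_v)^2/2$. We have $|N\cap K|=mp_v+O^*(1+\sqrt{mp_v})$. Conditionally, $H(N)$ is binomial with parameters $\binom{|N\cap K|}2$ and $\delta$. Since $\delta(mp_v)^{3/2}\le(2g_v)^{3/4}$,
$$H(N)=g_v+O^*(1+g_v^{3/4}). \tag{7}$$
For $v\notin K$ the sets $W$ and $\mathcal E$ are empty, so (7) proves the claim.

Now let $v\in K$ and $w=m\delta$. Then $|W|=w+O^*(\sqrt{1+w})$ and $|N^0|=d+O^*(\sqrt d)$. Hence
$$|\mathcal E|=|W||N^0|+\binom{|W|}2=wd+\tfrac12w^2+O^*\big(\sqrt{1+w}\,(d+w)\big).$$
Every pair in $\mathcal E$ meets $K$, so it has null probability $p$. Thus both $A^0(\mathcal E)$ and $A'(\mathcal E)$ equal
$$p|\mathcal E|+O^*\Big(\sqrt{(1+w)(1+\lambda+pw)}\Big).$$
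Also $A'(v,W)=pw+O^*(\sqrt{1+w})$. Substitution in (6) gives the main terms $s_\Psi$ and $s_\Phi$. To bound the remaining errors, note that $w$ and $pw^2$ are both $O(s_J)$.

For $\Psi$ the error is $O^*(\sqrt{1+w}\,(1+\lambda+pw))$. It is acceptable because
$$(1+\lambda)\sqrt{1+w}\le d^{-1/4}(1+\lambda)(\sqrt d+1+w)=O\big(d^{-1/4}(\sigma_\Psi+s_\Psi)\big)$$
and $pw\sqrt{1+w}=O(1+(pw^2)^{3/4})$.

For $\Phi$ the terms $p|\mathcal E|$ cancel, leaving an error $O^*(\sqrt{(1+w)(1+\lambda+pw)})$. We have $1+\lambda=O(\sigma_\Phi)$ and $\lambda w=\sqrt{d\lambda}\sqrt{pw^2}=O(\sigma_\Phi\sqrt{s_\Phi})$. The expression under the square root is therefore $O((\sigma_\Phi+s_\Phi)^{3/2})$, as required. ∎

### Proof of Theorem 2

In the stated cases $\mu_J(v)$ does not depend on $v$, and we subtract it. Let $u_n\sim\sqrt{2L}$ be the usual centering, for which $\sqrt{2L}(\max_{v\in[n]}Z_v-u_n)$ converges in law to $\mathcal G$. By Theorem 1(a), the null scan statistic $S^0$ is at Kolmogorov distance $o(1)$ from $\bar\sigma_Ju_n+Y_J$.

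Put $\omega_J=\sigma_J(\rho_J+L^{-1/2})$. Every subsequence has a further subsequence along which $Y_J/\omega_J$ converges to $c_1Z_0+c_2\mathcal G$ with $(c_1,c_2)\ne(0,0)$. This limit has a continuous, strictly increasing distribution function. It follows that:

- the critical value is $\bar\sigma_Ju_n+y_{J,\alpha}+o(\omega_J)$;
- perturbations of size $o_P(\omega_J)$ change rejection probabilities by $o(1)$;
- $y_{J,\alpha}-y_{J,\beta}\asymp\omega_J$.

Let $\Delta$ be the denominator of $r_J$. By (1), $\Delta\asymp\sigma_J\sqrt L$ and $s_J-g\asymp s_J$. By Theorem 1(a), the null maxima over $K$ and over its complement are $\bar\sigma_J\sqrt{2\log m}+o_P(\Delta)$ and $\bar\sigma_J\sqrt{2L}+o_P(\Delta)$. Theorem 1(b) then gives
$$\max_{v\in K}\widetilde J^A(v)=\bar\sigma_J\sqrt{2L}+g+(r_J-1)\Delta+o_P((1+r_J)\Delta),$$
$$\max_{v\notin K}\widetilde J^A(v)=\bar\sigma_J\sqrt{2L}+g+o_P((1+r_J)\Delta).$$
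The critical value is $\bar\sigma_J\sqrt{2L}+o(\Delta)$. This proves part 1 and the location statement in part 2.

If $r_J$ is bounded, the error in Theorem 1(b) is uniformly $o_P(\omega_J)$. The null maximum is attained outside $K$ with probability tending to one. Hence
$$\max_{v\notin K}\widetilde J^A(v)=S^0+g+o_P(\omega_J),$$
which gives (2) and part 3. ∎

### Proof of Theorem 3

The claimed thresholds have exponents below one, so we may decrease $\epsilon$ until (1) covers them. Note that $r_J$ increases with $m$.

Let $m^*$ be the claimed threshold for $\Psi$. If $m=O(m^*)$, the terms quadratic in $m$ in $s_\Psi$ and $g$ are $O(\lambda L)=o(\omega_\Psi)$. If $m\sim xm^*$ for a fixed $x>0$, then $2\log m=(1+a+o(1))L$, and so $r_\Psi\to x$. By Theorem 2, the power tends to $\alpha$ for $m\le(1-\gamma)m^*$, and to $1$ for $m\sim(1+\gamma)m^*$. As $\gamma\in(0,1)$ is arbitrary, $m_\Psi\sim m^*$.

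For $\Phi$, put $m^*=\min\{m_1,m_2\}$. The exponent of $m_2$ is $1/2+3a/4$ for $a\le1/2$, and $(1+5a)/4$ for $a\ge1/2$. For $a\ge2/5$, the exponent of $m_1$ is $\max(1+a,2-a)/2$. Their minimum is the entry in the table.

If $m=O(m^*)$, then
$$g=(m/m_2)^2(y_{\Phi,\alpha}-y_{\Phi,\beta})=O(\sigma_\Phi).$$
The quadratic terms therefore contribute $O(L^{-1/2})$ to $r_\Phi$. The contribution of the linear term increases with $m$. For $a\ge2/5$, it tends to $x$ at $m\sim xm_1$. For $a<2/5$, it is at most $n^{-1/2+5a/4+o(1)}=o(1)$.

Thus $m\le(1-\gamma)m^*$ implies $\limsup r_\Phi<1$ and $g\le(1-\gamma)^2(y_{\Phi,\alpha}-y_{\Phi,\beta})$. By (2), $\limsup\beta_\Phi<\beta$.

If $m\sim(1+\gamma)m^*$, then $\liminf\beta_\Phi>\beta$. This follows from part 1 of Theorem 2 along the indices where $m^*=m_1$, and from part 3 along the others. Hence $m_\Phi\sim m^*$. ∎

### Proof of Corollary 4

By passing to subsequences, we may assume that $p=n^{-a+o(1)}$ and that $\lambda$ and $p\sqrt L$ converge in $[0,\infty]$.

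*Case $a\ge1/2$.* Theorem 3 gives
$$\Big(\frac{m_\Phi}{m_\Psi}\Big)^2\sim\frac{(1+\lambda)^3}{2(1+\lambda)^2+\lambda}=1+\frac{\lambda^3+\lambda^2-2\lambda-1}{2(1+\lambda)^2+\lambda}.$$
Substituting $\lambda=\zeta+\zeta^{-1}$ turns the cubic in (3) into $\sum_{j=-3}^3\zeta^j$. Its roots are therefore $2\cos(2\pi j/7)$ for $j=1,2,3$, and only the first is positive. This gives the crossing at $p_-$.

*Case $0<a<1/2$.* The table shows that $m_\Phi/m_\Psi\to\infty$.

*Case $a=0$.* If $p\sqrt L\to0$, then $y_{\Phi,\alpha}-y_{\Phi,\beta}\sim z\,np^{3/2}/\sqrt{2L}$. Hence
$$m_\Phi^2\sim\frac{\sqrt2\,zn}{\theta p^{3/2}\sqrt L},\qquad m_\Psi^2\sim\frac{2(\sqrt2-1)^2nL}{\theta^2p},\qquad\Big(\frac{m_\Phi}{m_\Psi}\Big)^4\sim\frac{p_+}{p}.$$
Otherwise $\omega_\Phi\asymp np^{5/2}$, and $(m_\Phi/m_\Psi)^2\asymp\sqrt p/L\to0$.

These cases prove the rankings in parts 1 and 2. They also show that $m_2/m_\Psi\to\infty$ when $pL^3\to0$. In the setting of part 2, take $m\sim(1+\gamma')m_\Psi$ with $\gamma'>0$ small. Then $\liminf r_\Psi>1$, $\limsup r_\Phi<1$ and $g=o(\omega_\Phi)$. So $\beta_\Psi\to1$ and $\beta_\Phi\to\alpha$.

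For part 3, Theorem 2 shows that $\widehat m_J$ is asymptotic to the solution of $r_J=1$. Thus $\widehat m_\Psi\sim m_\Psi$ in all cases, and $\widehat m_\Phi\sim m_\Phi$ for $a\ge1/2$. For $0<a<1/2$, the exponent of $\widehat m_\Phi$ is $\min\{1-a/2,\ 1/2+3a/4\}>(1+a)/2$. For $a=0$, the equation $r_\Phi=1$ becomes
$$\tfrac12m^2\theta^2(2+\theta)p^3\sim(\sqrt2-1)\,\bar\sigma_\Phi\sqrt L .$$
Therefore
$$\Big(\frac{\widehat m_\Phi}{\widehat m_\Psi}\Big)^2\sim\frac{(1+\sqrt2)\sqrt{1+p}}{(2+\theta)\sqrt{pL}},$$
which gives the stated crossing. ∎

### Proof of Corollary 5

By (1), $\delta\asymp q$. Hence $s_\Psi\asymp mq\lambda+m^2q^3$ and $s_\Phi\asymp mq+m^2q^3$. Also $\sigma_\Psi=n^{(3-5a)/2+o(1)}$ and $\sigma_\Phi=n^{1-3a/2+o(1)}$. Solving $s_J=\sigma_J$ gives the exponents $e_J$, which lie in $(0,1)$.

For small $\gamma>0$ and $m\le n^{e_J-\gamma}$, the ratio $s_J/\sigma_J$ is polynomially small, so (2) gives $\beta_J\to\alpha$. For $m\sim n^{e_J+\gamma}$ we have $r_J\to\infty$, so $\beta_J\to1$.

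As $a<1/2$, the first entry in the minimum is smaller for $\Psi$ and the second is smaller for $\Phi$. The comparison is therefore between $(1-a)/2+b$ and $(2-3a)/4+3b/2$. The latter minus the former is $(2b-a)/4$. ∎

### Proof of Proposition 6

The argument for $m_\Psi$ is unchanged, because Theorem 2 holds for $\Psi$ with any $B$.

The mean $\mu_\Phi$ is larger on $[n_2]$ than elsewhere by
$$(n_2-1)[h_2(1-h_2)-p(1-p)]\sim\theta'n_2p\gg\sigma_\Phi\sqrt L .$$
If $m=O(m_0)$, then $s_\Phi=O(\sigma_\Phi\sqrt L)$ and $g=O(L)$. By Theorem 1, with probability tending to one the maximum is attained in $[n_2]$ under both hypotheses. The coupled scan statistics then differ by $o_P(\sigma_\Phi/\sqrt L)$. Theorem 1(a) and (4) give $\beta_\Phi\to\alpha$. This holds for every sequence $m=O(m_0)$, so $m_\Phi/m_0\to\infty$. ∎

### Proof of Theorem 7

Let $D_v$ and $D'_v$ be the degrees of $v$ in $G_t$ and $G_{t-1}$.

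*Part 1.* Keep only the first two rows of the table in the proof of Theorem 1(a), and delete $b,b',C,C',R$. Lemma 8 then applies to $\widetilde\Psi_0$ and $\widetilde\Phi_0$, with $\Sigma=I$ and variances $2d(1-p)$ and $d(1-p)(1-p+p^2)$. It also applies to $(D_v)$, with variance $d(1-p)$.

The change leaves these statistics unaltered outside $K$. On $K$ it raises them by $m\delta$, or by $m\delta(1-p)$ for $\widetilde\Phi_0$, with error $O^*(1+\sqrt{m\delta})$. The proof of Theorem 2 therefore applies with $g=0$. The thresholds are $\sqrt2\,m_0$ for $D_v-D'_v$, and $m_0$ for both $\widetilde\Phi_0$ and $D_v$.

*Part 2.* We reduce both statistics to degrees, as is done for rooted tree counts in [8]. Put $\chi=d^k/n$, and decrease $\epsilon$ so that $\lambda\le\chi\le n^{-\epsilon}$. It suffices to consider $m=O(m_0)$, for which $m/n=O^*(d^{-1/2})$ and $D_v=d+O^*(\sqrt d)$. The estimates below also cover $H_0$, on setting $\delta=0$. We write $\approx$ for equality up to a factor $1+O^*(1/d)$.

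Explore $G_t$ breadth-first from $v$. Let $V_j$ be the set of vertices at distance $j$, and put $x_j=|V_j|$ and $x_j^K=|V_j\cap K|$. At step $j$, reveal only the pairs between $V_j$ and the unreached vertices. These vertices join $V_{j+1}$ independently, each with probability
$$1-(1-p)^{x_j}\approx1-e^{-px_j},$$
increased by at most $\delta x_j^K$ for vertices of $K$.

All edge probabilities are $O(p)$. By induction, for $1\le j\le k$,
$$x_j=O^*(d^j),\qquad x_j^K=O^*(1+md^j/n)=O^*(d^{j-1/2}).$$
For $1\le j<k$, each of the following has relative effect $O^*(1/d)$ on $x_{j+1}$: the vertices already reached, the extra mean of at most $m\delta x_j^K$, and the Bernstein fluctuation. Also $px_j=O^*(1/d)$ for $j\le k-2$. With $y=D_vd^{k-1}/n$, it follows that
$$px_{k-1}\approx y,\qquad x_k\approx n(1-e^{-y}),\qquad x_k^K=m\chi(1+O^*(\eta))+O^*(1+\sqrt{m\chi}). \tag{8}$$

We count the edges in $N_k[v;G_t]$ in three classes, using the independence of $G_{t-1}$ from the exploration.

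- *Inside $N_{k-1}[v;G_t]$.* Both graphs have $O^*(d^{k-1})$ edges here. The revealed edges meet $N_{k-2}[v;G_t]$, whose degrees sum to $O^*(d^{k-1})$. The other counts have conditional mean $O^*(pd^{2k-2})=O^*(d^{k-1})$.
- *Between $N_{k-1}[v;G_t]$ and $V_k$.* In $G_t$ these are all the edges from $V_{k-1}$ to unreached vertices, and there are $ny+O^*(d^{k-1})$ of them. In $G_{t-1}$ there are $ny(1-e^{-y})+O^*(d^{k-1})$, by (8).
- *Inside $V_k$.* These pairs have not been revealed. The counts are $p\binom{x_k}2+\delta\binom{x_k^K}2$ in $G_t$ and $p\binom{x_k}2$ in $G_{t-1}$, each with error $O^*(1+\sqrt p\,d^k)$.

For $\Psi$, note that $\delta(x_k^K)^2=O^*(pd^{2k-1})$ and $\sqrt p\,d^k\le d^{-k/2}(d^k+pd^{2k})$. Hence
$$\Psi_{t;k}(v)\approx\psi(D_v),\qquad\psi(D_v):=n\Big[y+\frac d2(1-e^{-y})^2\Big].$$
The same estimate holds at time $t-1$. In the range $D=d+O^*(\sqrt d)$, we have $\psi'(D)=\psi'(d)(1+O^*(d^{-1/2}))$ and $\psi(D)=O(d\psi'(d))$. Therefore
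$$\widetilde\Psi_k(v)/\psi'(d)=D_v-D'_v+O^*(1).$$
The error is $o_P(\sqrt{d/L})$, so the threshold is that of part 1.

For $\Phi$, subtracting the counts in the two graphs gives
$$\widetilde\Phi_k(v)=nye^{-y}+\delta\binom{x_k^K}2+O^*(d^{k-1}+\sqrt p\,d^k).$$
Put $g^{(k)}=\delta(m\chi)^2/2$. By (8) and the calculation leading to (7), the middle term is $g^{(k)}+O^*(\eta g^{(k)}+(g^{(k)})^{3/4}+1)$.

For $m=O(\min\{m_0,m_3\})$ we have $g^{(k)}=O(d^{k-1/2})$. The derivative of $nye^{-y}$ with respect to $D_v$ is $d^{k-1}(1+O(\chi))$, and $\sqrt p\,d=\sqrt{\lambda d}\le\eta\sqrt d$. Thus
$$\widetilde\Phi_k(v)/d^{k-1}=d(e^{-\chi}-1)+D_v+g^{(k)}/d^{k-1}+O^*(\sqrt{\eta d}).$$
Up to a constant and a negligible error, this is the degree statistic with a common shift
$$g^{(k)}/d^{k-1}=(m/m_3)^2\,z\sqrt{d/(2L)} .$$
A vertex of $K$ takes over the maximum degree at $m\sim m_0$. The upper $\alpha$- and $\beta$-quantiles of the null maximum degree differ by $(1+o(1))z\sqrt{d/(2L)}$. The arguments of Theorems 2 and 3 now give $m_\Phi\sim\min\{m_0,m_3\}$.

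*Part 3.* For fixed $k\ge2$, if $p^kn^{k-1}-2\log n\to\infty$, then $G(n,p)$ has diameter at most $k$ with probability tending to one [17, Chapter 10]. Adding edges preserves this property. Hence every $k$-neighborhood in both graphs is the whole vertex set. ∎
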